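# The Exact Expressive Power of Certified 1-Lipschitz Networks on Sequences and Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that are 1-Lipschitz by construction were recently shown to approximate every 1-Lipschitz map between Euclidean spaces of fixed dimension. Those theorems use unstructured weights, so they do not cover Transformers, set networks or graph networks. This paper determines what certified networks with shared weights can approximate. The answer is exactly the maps that are nonexpansive under every coupling of tokens that commutes with the token-mixing operators.

For sequences, this gives universality. A single network of tokenwise layers and uniform attention, certified 1-Lipschitz at every length, approximates any given 1-Lipschitz in-context map with vector outputs, uniformly over all lengths. For graphs, universality holds exactly when the graph is compact in the sense of Tinhofer. On some 4-regular graphs, approximating a 1-Lipschitz graph network forces a certified constant linear in the number of vertices, at any depth and width.

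## 1 Introduction

A bound on the Lipschitz constant of a network turns a classification margin into a robustness guarantee (Tsuzuku et al., 2018). The constant is hard to compute, so it is usually enforced through a sufficient condition on the weights. Such a condition might exclude useful functions. For fully connected networks, Goujon (2026) and Murari et al. (2026) proved that it excludes none in the limit.

Models for sequences, sets and graphs must meet a second constraint: their weights are shared between tokens, and the same weights serve inputs of different sizes. The two constraints interact. Standard self-attention is not globally Lipschitz (Kim et al., 2021). The usual route to universality is to encode each token, pool once and decode. We will see that this route fails under every fixed layerwise Lipschitz budget. This leads to the following question:

> ***Which maps can a network approximate if it shares its weights between tokens and is certified to be 1-Lipschitz?***

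We answer it for a general model of weight sharing. Our contributions are the following.

- We define a *coupling Lipschitz constant*. It equals the smallest certified constant with which a map can be approximated arbitrarily well (Theorems 1–3). Three explicit layer types attain it, and a semidefinite certificate with shared multipliers for the whole network cannot do better.
- For sequences, we obtain an architecture that is 1-Lipschitz in the entire input at every length. It is universal among vector-valued 1-Lipschitz in-context maps, uniformly in the length (Theorem 4).
- Accuracy $\varepsilon$ can require $\Omega(1/\varepsilon)$ pooling layers, for a target that needs only one without the constraint (Theorem 5).
- For graphs, we determine when universality holds (Theorem 6). We also exhibit a linear gap between the true constant of a graph network and the certified constant of all its approximants (Theorem 7).

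## 2 Related Work

Many 1-Lipschitz layers are available, including norm-constrained layers with sorting activations (Anil et al., 2019) and convex potential layers (Meunier et al., 2022). Araujo et al. (2023) certify linear and residual layers through the matrix inequality $W^\top W\preceq T$, which we use for our layers. Our lower bounds on certified constants apply to the semidefinite test of Fazlyab et al. (2019), with diagonal multipliers as in Pauli et al. (2022).

Universality for scalar outputs was proved by Anil et al. (2019) under mixed norm constraints and by Murari et al. (2025) for residual networks. Goujon (2026) and Murari et al. (2026) settled the vector-valued Euclidean case, which is the one-token case of our problem. Averaging their networks over permutations restores equivariance. However, the result is tied to one length and is not built from tokenwise layers and pooling. Cavagnari et al. (2023) extend Lipschitz maps that commute with a group of isometries, without constructing networks.

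Without a Lipschitz constraint, set networks and Transformers are universal at a fixed length (Zaheer et al., 2017; Segol & Lipman, 2020; Yun et al., 2020). Transformers are also universal uniformly over lengths (Furuya et al., 2025). The Lipschitz constants of attention and its variants are studied by Kim et al. (2021), Dasoulas et al. (2021) and Castin et al. (2024). The closest result to Theorem 4 is that of Furuya et al. (2026), who prove length-independent universality for Transformers built from gradient steps. That result concerns scalar outputs, and its unit Lipschitz bound is in the query token. We treat vector outputs and certify the unit bound when all tokens are perturbed together.

Message-passing networks separate the same inputs as color refinement (Xu et al., 2019; Morris et al., 2019), which corresponds to fractional isomorphism (Tinhofer, 1986; Ramana et al., 1994). Chuang & Jegelka (2022) and Böker et al. (2023) develop metric versions of this fact. Oono & Suzuki (2020) and Cai & Wang (2020) show that norm-bounded graph convolutions contract measures of signal roughness. Theorem 1 gives a family of inequalities of that kind, and Theorem 3 shows that the family is complete.

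Several proof ingredients have precedents. Realizing a finite contraction by a piecewise isometry goes back to Brehm (1981). Interpolating squared distances in a larger space is the leapfrog construction used by Bezdek & Connelly (2002). Following a line of Gram matrices with the help of a small auxiliary state appears in quantum query algorithms (Belovs & Yolcu, 2023). Theorem 5 adapts the hybrid argument of Bennett et al. (1997).

## 3 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $[A,B]=AB-BA$. The function $\sigma$ is ReLU, and $J=\mathbf 1\mathbf 1^\top/n$ is mean pooling. A *signal* is a matrix $X\in\mathbb R^{n\times d}$. Its rows $x_i$ are *tokens* and its columns are *channels*. Errors are measured in the root-mean-square norm $\|X\|=\|X\|_F/\sqrt n$. This normalization does not change Lipschitz constants.

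**Shared weights.** Fix a family of *domains*. Each domain $G$ has a number of tokens $n$ and mixing operators $S_1^G,\dots,S_q^G\in\mathbb R^{n\times n}$ of spectral norm at most one. We assume that one fixed polynomial in these operators and their transposes equals $J$ on every domain. Every signal comes with its domain, all maps preserve the domain, and we omit the superscript when possible. There are three main examples.

- *Sequences:* there is one domain for each length, and the only operator is $J$.
- *Graphs:* the operators are a nonzero multiple of the adjacency matrix, and $J$.
- *Periodic images:* there is one grid, and the operators are its two unit shifts.

A *filter* is a map $Z\mapsto\sum_j p_jZA_j$. Here each $p_j$ is a polynomial in the mixing operators and their transposes, and each $A_j$ acts on channels. The polynomials and the matrices $A_j$ are the same on all domains.

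**Certified networks.** A *block* is a feedforward network, possibly with skip connections, whose linear maps are filters and whose biases are shared between tokens. Its entrywise activation $\phi$ has difference quotients in $[0,1]$. Collecting all hidden channels in one signal $U$, we write it with filters $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ as

$$V=\mathsf AX+\mathsf BU+\mathbf 1b^\top,\qquad U=\phi(V),\qquad N(X)=\mathsf CX+\mathsf DU+\mathbf 1c^\top .$$

The block is certified with constant $K$ if some diagonal $\Lambda\succeq0$, with one entry per hidden channel, satisfies

$$\|\mathsf C\xi+\mathsf D\eta\|_F^2+2\langle \eta\Lambda,\ \mathsf A\xi+\mathsf B\eta-\eta\rangle\le K^2\|\xi\|_F^2 \tag{1}$$

for all signals $\xi,\eta$ on every domain. This is the test of Fazlyab et al. (2019) with multipliers shared between tokens. A *$K$-certified network* is a composition of such blocks and of arbitrary 1-Lipschitz tokenwise maps, with the product of the block constants at most $K$.

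This class includes products of spectral norms and orthogonal layers with sorting activations. It also includes the layers $WT^{-1/2}x+b$ and $x-2WT^{-1}\sigma(W^\top x+b)$ when $W$ is a filter and $T$ is shared between tokens. Both are 1-Lipschitz whenever $T$ is positive diagonal and $W^\top W\preceq T$ (Araujo et al., 2023, Theorem 1). The second satisfies (1) with $\Lambda=2T^{-1}$.

**Basic networks.** Our constructions use only three layer types. Each may act on a subset of the channels and leave the others unchanged.

- An *affine layer* applies $z\mapsto Az+b$ to each token, with $\|A\|_2\le1$.
- A *fold* applies $z\mapsto z-2a\,\sigma(a^\top z+b)$ to each token, with $|a|=1$.
- A *mixing layer* has arbitrary square parameters $M=(M_1,\dots,M_q)$ and applies

$$Z\mapsto\frac{Z+\mathcal R_M(Z)}{\sqrt{1+\kappa^2}},\qquad \mathcal R_M(Z)=\sum_r\big(S_rZM_r-S_r^\top ZM_r^\top\big),\qquad \kappa=2\sum_r\|M_r\|_2. \tag{2}$$

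The operator $\mathcal R_M$ is skew-adjoint with norm at most $\kappa$. Hence $W=I+\mathcal R_M$ satisfies $W^\top W\preceq(1+\kappa^2)I$ on every domain. A fold is the residual layer above with $W=a$ and $T=1$. Compositions of these layers are called *basic networks*, and they are 1-certified.

## 4 A Characterization of Certified Networks

We first identify the inequalities that every certified network obeys. We then show that there are no further restrictions.

### 4.1 The Coupling Condition

A *coupling* of domains $G,G'$ with $n,n'$ tokens is a nonnegative matrix $\Pi\in\mathbb R^{n\times n'}$ whose entries sum to one and which satisfies

$$S_r^G\,\Pi=\Pi\, S_r^{G'},\qquad (S_r^G)^\top\Pi=\Pi\,(S_r^{G'})^\top\qquad\text{for all }r .$$

These relations imply $J\Pi=\Pi J$, so both marginals of $\Pi$ are uniform. For signals $X$ on $G$ and $X'$ on $G'$, define

$$d_\Pi(X,X')^2=\sum_{i,j}\Pi_{ij}\,|x_i-x_j'|^2 .$$

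Let $F$ be a map on a class $\mathcal X$ of signals, with fixed numbers of input and output channels. Its *coupling Lipschitz constant* $\operatorname{Lip}_c(F)$ is the least $K$ such that

$$d_\Pi(F(X),F(X'))\le K\,d_\Pi(X,X')$$

for all $X,X'\in\mathcal X$, including $X=X'$, and all couplings of their domains. It is infinite if no such $K$ exists. The coupling $I/n$ shows that $\operatorname{Lip}_c(F)$ is at least the ordinary Lipschitz constant on each domain.

**Theorem 1.** *Every $K$-certified network $N$ satisfies $\operatorname{Lip}_c(N)\le K$.*

All proofs are in Appendix A. Theorem 1 says that a certificate controls every admissible matching of tokens, although it was designed only for the identity matching.

### 4.2 The Coupling Condition Is Sufficient

**Theorem 2.** *Let $\mathcal X$ be finite and $\operatorname{Lip}_c(F)\le1$. For every $\theta\in(0,1)$, some basic network equals $\theta F$ on $\mathcal X$.*

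The difficulty is that $F$ may move individual tokens apart. For example, it may give the same token different values in two contexts. Tokenwise layers can only shrink distances between tokens. A mixing layer with small parameters transfers squared distance between pairs of tokens, at a loss of second order. We show by linear programming duality that the required transfers exist when the coupling condition holds.

Call $\mathcal X$ *totally bounded* if, for every $\varepsilon>0$, there is a finite $\mathcal X_0\subset\mathcal X$ with the following property: each $X\in\mathcal X$ has $d_\Pi(X,X')\le\varepsilon$ for some $X'\in\mathcal X_0$ and some coupling $\Pi$. Every bounded class on finitely many domains is totally bounded.

**Theorem 3.** *Let $\mathcal X$ be totally bounded and $K>0$. The following are equivalent.*

1. *$\operatorname{Lip}_c(F)\le K$.*
2. *$F$ is a uniform limit on $\mathcal X$ of maps $KN$ with $N$ a basic network.*
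3. *$F$ is a uniform limit on $\mathcal X$ of $K$-certified networks.*

The expressive power of an architecture can therefore be read from its couplings.

- With one token, the only coupling is trivial. We recover the universality of Goujon (2026) and Murari et al. (2026), here for networks of folds.
- For periodic images, a matrix commuting with both shifts is a combination of translations. Hence $\operatorname{Lip}_c$ is the ordinary constant for translation-equivariant maps. Certified networks with $3\times3$ kernels are thus universal among equivariant 1-Lipschitz maps.
- For sequences, the couplings are all transport plans with uniform marginals. For a graph, they are its fractional automorphisms divided by $n$. The next two sections treat these cases.

**Remark 1.** Goujon (2026) proves that plain ReLU networks with weights of spectral norm at most one are dense, on compact sets, in the 1-Lipschitz maps between Euclidean spaces. They can therefore replace our folds with arbitrarily small error on finite data, and Theorem 3 holds for the resulting networks too.

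## 5 Sequences: Universality at Every Length

For sequences, the mixing layer (2) becomes

$$Z\mapsto\frac{Z+JZ(M-M^\top)}{\sqrt{1+4\|M\|_2^2}} .$$

This is a rescaled residual self-attention layer with zero query and key matrices and a skew-symmetric value matrix. A fold is a residual ReLU block with one hidden unit. A basic network is thus a Transformer with uniform attention, affine maps between blocks and no normalization layers.

Let $\Omega\subset\mathbb R^d$ be compact. Let $\mathcal P(\Omega)$ be its space of probability measures with the Wasserstein distance $W_2$, and let $\mu_X$ be the empirical measure of the tokens of $X$.

**Theorem 4.** *Let $F$ map $\Omega^n$ to $\mathbb R^{n\times m}$ for every $n\ge1$. The following are equivalent.*

1. *$F$ is 1-Lipschitz at each length and permutation-equivariant, and repeating the input sequence $k$ times repeats the output $k$ times, for every $k$.*
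2. *For every $\varepsilon>0$, one basic network $N$ satisfies $\|N(X)-F(X)\|\le\varepsilon$ for all $n$ and all $X\in\Omega^n$.*

*Suppose these hold and $F(X)_i=f(x_i,\mu_X)$ for a continuous $f:\Omega\times\mathcal P(\Omega)\to\mathbb R^m$. Then $N$ can be chosen so that*

$$\sup_{n\ge1}\ \sup_{X\in\Omega^n}\ \max_{i\le n}\,|N(X)_i-F(X)_i|\le\varepsilon .$$

Maps of the form $f(x_i,\mu_X)$ are the in-context maps of Furuya et al. (2025), and they include unmasked softmax Transformers. Suppose such a Transformer has true Lipschitz constant at most $K$ on every $\Omega^n$. Theorem 4 replaces it, to any accuracy, by a network whose *certified* constant is $K$. Taking $f$ independent of $x$ gives universality for all 1-Lipschitz maps from $(\mathcal P(\Omega),W_2)$ to $\mathbb R^m$.

Our construction pools many times, and this is unavoidable. Consider $F(X)=\|X\|\mathbf 1$ with $\Omega=[0,1]$, which satisfies Statement 1 of Theorem 4. Without constraints, it is computed by squaring, pooling once and taking a square root.

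**Theorem 5.** *Let $N$ be a composition of 1-Lipschitz tokenwise maps and $\ell\ge1$ sequence filters of operator norm at most one. For every $K\ge1$,*

$$\sup_{n\ge1}\ \sup_{X\in[0,1]^n}\big\|KN(X)-\|X\|\mathbf 1\big\|\ge\frac1{22K\ell}.$$

## 6 Graphs: Fractional Automorphisms as the Only Obstruction

A *fractional automorphism* of a graph is a doubly stochastic matrix that commutes with its adjacency matrix. The graph is *compact* if every fractional automorphism is a convex combination of automorphisms. Trees and cycles are compact (Tinhofer, 1986), as is every graph identified by color refinement (Arvind et al., 2017).

**Theorem 6.** *A graph on $n$ vertices is compact if and only if the following holds. For all $d,m$ and all compact $\Omega\subset\mathbb R^d$, every automorphism-equivariant 1-Lipschitz map $\Omega^n\to\mathbb R^{n\times m}$ is a uniform limit of 1-certified networks.*

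Unconstrained graph networks also fail to be universal on some graphs. The next result shows a loss that is due to certification alone.

**Theorem 7.** *For every even $n\ge8$, there are a simple 4-regular graph on $3n$ vertices, a map $F$ and a one-channel signal $u$ such that:*

1. *$F$ is globally 1-Lipschitz and is computed exactly by a ReLU network with filter weights and one hidden layer.*
2. *$\|u\|=\|F(u)\|=1$, and every $K$-certified network with $\|N(u)-F(u)\|\le1/2$ has $K\ge n/5$.*

On a regular graph, the normalized adjacency matrix is itself a fractional automorphism. A 1-certified network therefore cannot increase Dirichlet energy, while a 1-Lipschitz graph network can increase it by a factor of order $n^2$.

## 7 Conclusion

Certified networks with shared weights approximate exactly the maps that are nonexpansive under couplings. For sequences, certification costs no expressive power, even when one network must handle every length. For graphs, it can cost a factor linear in the number of vertices.

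Our approximation results are qualitative, and we prove no efficient bound on network size. The construction uses the transposes of the mixing operators, so it does not cover causal masks. Certificates whose multipliers vary between tokens also lie outside our lower bounds.

## A Proofs

A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. For a symmetric matrix $\Gamma$, put $D(\Gamma)_{st}=\Gamma_{ss}+\Gamma_{tt}-2\Gamma_{st}$. Then $D(ZZ^\top)_{st}=|z_s-z_t|^2$, and every Laplacian $L$ satisfies

$$\langle L,\Gamma\rangle=\tfrac12\sum_{s\ne t}(-L_{st})\,D(\Gamma)_{st}. \tag{3}$$

### A.1 Proof of Theorem 1

Tokenwise 1-Lipschitz maps do not increase $d_\Pi$, and bounds multiply under composition. It suffices to treat one block.

Fix $X,X'$ and a coupling $\Pi$. Stack the two inputs vertically as $\hat X$. Define $\hat V,\hat U$ and the stacked output $\hat Y$ in the same way. Filters act on stacked signals through the operators $S_r^G\oplus S_r^{G'}$, and (1) holds for stacked signals by addition. Set

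$$L=\begin{pmatrix}I/n&-\Pi\\-\Pi^\top&I/n'\end{pmatrix}.$$

This is a Laplacian, so $L\succeq0$ and $L\mathbf 1=0$. It commutes with the stacked operators and their transposes. Hence $L^{1/2}$ commutes with every filter and annihilates the biases. Substituting $\xi=L^{1/2}\hat X$ and $\eta=L^{1/2}\hat U$ into (1) gives

$$\langle\hat Y,L\hat Y\rangle+2\langle\hat U\Lambda,L(\hat V-\hat U)\rangle\le K^2\langle\hat X,L\hat X\rangle .$$

The first inner product is $d_\Pi(N(X),N(X'))^2$, and the last is $d_\Pi(X,X')^2$. The middle one equals

$$\sum_{i,j,k}\Pi_{ij}\Lambda_{kk}\,(U_{ik}-U'_{jk})\big[(V_{ik}-V'_{jk})-(U_{ik}-U'_{jk})\big].$$

Each summand is nonnegative because the difference quotients of $\phi$ lie in $[0,1]$. ∎

### A.2 Proof of Theorem 2

We first need an exact finite version of the one-token case.

**Lemma 1.** *Let $z_1,\dots,z_p$ and $y_1,\dots,y_p$ be two affinely independent families with $|y_s-y_t|\le|z_s-z_t|$ for all $s,t$. Then a composition of affine layers and folds maps each $z_s$ to $y_s$.*

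*Proof.* The case $p=1$ is a translation, so let $p\ge2$. A matrix $\Delta$ of squared distances determines the Gram matrix of the differences from the last point:

$$\Gamma(\Delta)_{ij}=\tfrac12(\Delta_{ip}+\Delta_{jp}-\Delta_{ij}),\qquad i,j<p.$$

Both families have positive definite Gram matrices, and $\Gamma$ is linear. So there is $\lambda>0$ with $\Gamma\succeq2\lambda I$ on the segment between their distance matrices.

Consider any configuration $(w_j)$ with $\Gamma\succeq\lambda I$, and a pair $s\ne t$. Choose an affine function $\psi(w)=u^\top w+b$ with $\psi(w_s)=1$, $\psi(w_t)=-1$ and $\psi(w_j)=0$ otherwise. With $v_j=\psi(w_j)-\psi(w_p)$, the choice of least norm has $|u|^2=v^\top\Gamma^{-1}v\le4p/\lambda$.

Take $0\le\alpha\le1/|u|$. Append a zero coordinate to each point, and apply the fold with unit vector $a=(\alpha u,\sqrt{1-\alpha^2|u|^2})$ and bias $\alpha b$. Its preactivation at $w_j$ is $\alpha\psi(w_j)$, so it moves only $w_s$, by $-2\alpha a$. For $j\ne s$, the squared distance between points $s$ and $j$ changes by

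$$-4\alpha^2(1-\psi(w_j))+4\alpha^2=4\alpha^2\psi(w_j).$$

Thus we can lower $\Delta_{st}$ by any amount up to $\lambda/p$ and leave all other distances unchanged.

Divide the segment into equal pieces, and traverse each piece by lowering one distance at a time. If the pieces are short enough, each decrement is at most $\lambda/p$ and every intermediate configuration has $\Gamma\succeq\lambda I$. We reach a configuration congruent to $(y_s)$. Orthogonal projection onto its affine hull, followed by the congruence, is an affine layer. ∎

We also use a closure property. If $N$ is basic and $g>0$, then $Z\mapsto gN(Z/g)$ is basic, since it is obtained by multiplying all biases by $g$. Consequently,

$$X\mapsto[g_1N_1(X),\dots,g_kN_k(X)]\ \text{ is basic if each } N_j \text{ is basic, } g_j>0 \text{ and } \textstyle\sum_jg_j^2\le1. \tag{4}$$

To see this, apply $X\mapsto[g_1X,\dots,g_kX]$ and process the groups of channels in turn.

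Now stack all signals of $\mathcal X$ vertically into one matrix $X$, and their images under $F$ into $Y$. Let $\mathcal V$ index the rows, and let $S_r$ denote the corresponding block-diagonal operators. Running a network on this stack is the same as running it on each signal. Put $E=XX^\top-YY^\top$.

**Step 1: every Laplacian $L$ commuting with all $S_r$ has $\langle L,E\rangle\ge0$.**

Since $L$ is symmetric, it also commutes with all $S_r^\top$. For large $\lambda$, the matrix $\pi=\lambda I-L$ is entrywise nonnegative and commutes with the same operators. Each block of $\pi$, indexed by a pair of signals, is therefore zero or a positive multiple of a coupling. By (3),

$$\langle L,E\rangle=\tfrac12\sum_{s,t}\pi_{st}\big(|x_s-x_t|^2-|y_s-y_t|^2\big).$$

The sum over each block is nonnegative because $\operatorname{Lip}_c(F)\le1$.

**Step 2: the features that basic networks can compute.**

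Let $\mathcal F\subset\mathbb R^{\mathcal V}$ consist of all real multiples of one-channel outputs of basic networks on $X$. It contains the constants and the columns of $X$, and it is a subspace by (4). It is closed under entrywise absolute value, because $z-2\sigma(z)=-|z|$ is a fold.

It is also invariant under $S_r$ and $S_r^\top$. Apply a mixing layer to the two channels $[f,0]$, with only $M_r$ nonzero. For $M_r=e_1e_2^\top$, the second output channel is a nonzero multiple of $S_rf$. For $M_r=e_2e_1^\top$, it is a nonzero multiple of $S_r^\top f$.

Partition $\mathcal V$ into classes, placing two indices together when every $f\in\mathcal F$ agrees on them. Let $p$ be the number of classes. A generic $f\in\mathcal F$ takes $p$ distinct values, and every continuous piecewise linear function of $f$ lies in $\mathcal F$. Hence $\mathcal F$ is the space of all vectors that are constant on classes.

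Let $C\in\{0,1\}^{\mathcal V\times p}$ be the class indicator matrix. Let $P$ be the orthogonal projector onto $\mathcal F$, which averages within each class. It commutes with each $S_r$, since $\mathcal F$ is invariant under $S_r$ and $S_r^\top$. Thus Step 1 applies to the Laplacian $I-P$ and gives

$$0\le\langle I-P,E\rangle=-\|(I-P)Y\|_F^2 .$$

So the columns of $Y$ lie in $\mathcal F$, and $E=PEP$.

**Step 3: choosing the mixing parameters.**

For $p\times p$ matrices $M_r$, put $Q_r=CM_rC^\top$ and

$$H(M)=\mathcal R_M(C)\,C^\top+C\,\mathcal R_M(C)^\top=\sum_r\big([S_r,Q_r]+[S_r,Q_r]^\top\big).$$

We claim that some $M$ satisfies

$$D(E+H(M))_{st}\ge0\qquad\text{for all }s,t\in\mathcal V. \tag{5}$$

Suppose not. This is a finite system of linear inequalities in $M$. Farkas' lemma and (3) give a Laplacian $L_0$ with $\langle L_0,E\rangle<0$ and $\langle L_0,H(M)\rangle=0$ for all $M$.

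Put $L_1=PL_0P$. The matrix $Q_r$ ranges over all matrices $PQP$. Therefore, for every $Q$ and every $r$,

$$0=\langle L_0,[S_r,PQP]\rangle=\langle L_1,[S_r,Q]\rangle=\langle[S_r^\top,L_1],Q\rangle .$$

So the symmetric matrix $L_1$ commutes with $S_r^\top$ and with $S_r$.

The row sums of $L_1$ are zero. Its entries between different classes are averages of off-diagonal entries of $L_0$, so they are nonpositive. The off-diagonal entries of $I-P$ are negative within classes and zero between classes. For large $\lambda$, the matrix $L=L_1+\lambda(I-P)$ is thus a Laplacian commuting with all $S_r$. Since $E=PEP$, we get $\langle L,E\rangle=\langle L_0,E\rangle<0$, which contradicts Step 1.

Fix $M$ satisfying (5). Write $H=H(M)$ and $\kappa=2\sum_r\|M_r\|_2$.

**Step 4: moving from the input to the output.**

For $\beta>0$ and $0\le\rho\le1$, define

$$Z_\rho=\big[\theta\sqrt{1-\rho}\,X,\ \ \theta\sqrt\rho\,Y,\ \ \beta_\rho C\big],\qquad \beta_\rho=\beta\sqrt{1-\rho/2}.$$

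Since $\theta<1$, Step 2 and (4) show that a basic network computes $Z_0$ for some small $\beta>0$. Fix this $\beta$. The rows of $Z_\rho$ are constant on classes, and the last group of channels makes its $p$ class rows linearly independent.

Let $h$ be the reciprocal of a large integer. We show how to pass from $Z_\rho$ to $Z_{\rho+h}$. Apply to the last group of channels the mixing layer with parameters $\tau M$, where $\tau=h\theta^2/\beta_\rho^2\le2h/\beta^2$. Call the resulting signal $Z'$. Its last group is

$$\beta_\rho\,\frac{C+\tau\mathcal R_M(C)}{\sqrt{1+\tau^2\kappa^2}} .$$

By invariance of $\mathcal F$, we have $\mathcal R_M(C)=CB$ for a fixed matrix $B$. For small $h$, the matrix $I+\tau B$ is invertible. So the rows of $Z'$ are constant on classes, and its class rows are linearly independent.

Expanding gives $Z'Z'^\top=Z_\rho Z_\rho^\top+h\theta^2H+O(h^2)$, uniformly in $\rho$. Hence

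$$Z'Z'^\top-Z_{\rho+h}Z_{\rho+h}^\top=h\theta^2(E+H)+\tfrac12h\beta^2CC^\top+O(h^2).$$

For $s,t$ in different classes, $D(CC^\top)_{st}=2$. By (5), the squared distance between these rows in $Z'$ exceeds that in $Z_{\rho+h}$ by at least $h\beta^2-O(h^2)$. This is positive for small $h$, uniformly in $\rho$.

Lemma 1 now gives tokenwise layers that map $Z'$ exactly to $Z_{\rho+h}$, so no error accumulates. After $1/h$ rounds we reach $Z_1$. Keeping its middle group of channels gives $\theta Y$. ∎

### A.3 Proof of Theorem 3

Statement 2 implies Statement 3 by definition. Statement 3 implies Statement 1 by Theorem 1 and the continuity of $d_\Pi$.

Assume Statement 1, and rescale so that $K=1$. Given $\varepsilon>0$, take $\mathcal X_0$ as in the definition of total boundedness. Theorem 2 with $\theta$ close to one gives a basic $N$ with $\|N(X')-F(X')\|\le\varepsilon$ on $\mathcal X_0$.

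For $X\in\mathcal X$, choose $X'\in\mathcal X_0$ and $\Pi$ with $d_\Pi(X,X')\le\varepsilon$. The marginals of $\Pi$ are uniform. The triangle inequality in $L^2(\Pi)$ and Theorem 1 therefore give

$$\|N(X)-F(X)\|\le d_\Pi(N(X),N(X'))+\|N(X')-F(X')\|+d_\Pi(F(X),F(X'))\le3\varepsilon .$$

This proves Statement 2. ∎

### A.4 Proof of Theorem 4

Basic networks have the three properties in Statement 1, and these pass to limits. So Statement 2 implies Statement 1.

Assume Statement 1. For sequences, every probability matrix with uniform marginals is a coupling. Hence $\min_\Pi d_\Pi(X,X')=W_2(\mu_X,\mu_{X'})$. Since $\mathcal P(\Omega)$ is compact, the class $\bigcup_n\Omega^n$ is totally bounded.

Let $\Pi$ couple $X\in\Omega^n$ and $X'\in\Omega^{n'}$. Repeat both sequences to length $nn'$, obtaining $\tilde X$ and $\tilde X'$. Assign the weight $\Pi_{ij}$ to every pair consisting of a copy of $i$ and a copy of $j$. This defines a doubly stochastic matrix. By Birkhoff's theorem it is a convex combination $\sum_Pw_PP$ of permutation matrices, and

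$$d_\Pi(X,X')^2=\sum_Pw_P\|\tilde X-P\tilde X'\|^2 .$$

By equivariance and the repetition property, the same weights give

$$d_\Pi(F(X),F(X'))^2=\sum_Pw_P\|F(\tilde X)-F(P\tilde X')\|^2 .$$

Comparing the sums term by term shows $\operatorname{Lip}_c(F)\le1$. Theorem 3 yields Statement 2.

**Uniform error at each token.** For a basic network $N$, define $N(x,\mu)$ by passing the token $x$ through the layers, with all means computed from the propagated measure $\mu$. Then $N(X)_i=N(x_i,\mu_X)$. With the means fixed, every layer is 1-Lipschitz in the token, so $N(\cdot,\mu)$ is 1-Lipschitz.

By uniform continuity, choose $\rho\in(0,\varepsilon/3]$ and a rational $\alpha\in(0,1)$ such that

$$|f(x,\mu)-f(x',\mu')|\le\varepsilon/3\quad\text{whenever } |x-x'|\le\rho \text{ and } W_2(\mu,\mu')\le\sqrt\alpha\operatorname{diam}\Omega .$$

Let $r_1,\dots,r_k\in\Omega$ be a $\rho$-net. For an empirical measure $\mu$, set

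$$\mu^+=(1-\alpha)\mu+\frac\alpha k\sum_j\delta_{r_j}.$$

This is again an empirical measure, and $W_2(\mu,\mu^+)\le\sqrt\alpha\operatorname{diam}\Omega$.

Take $N$ from Statement 2 with error $(\varepsilon/3)\sqrt{\alpha/k}$. Each $r_j$ has mass at least $\alpha/k$ in $\mu^+$, so $|N(r_j,\mu^+)-f(r_j,\mu^+)|\le\varepsilon/3$. Comparing $x\in\Omega$ with a nearest $r_j$ gives

$$|N(x,\mu^+)-f(x,\mu)|\le\rho+\varepsilon/3+\varepsilon/3\le\varepsilon .$$

It remains to compute $X\mapsto(N(x_i,\mu_X^+))_i$ by a basic network. Let $z_i$ and $s_j$ be the current states of $x_i$ and $r_j$ inside $N(\cdot,\mu_X^+)$. Put $g=\sqrt{\alpha/((1-\alpha)k)}$. In the new network, token $i$ stores $(z_i,gs_1,\dots,gs_k)$.

One affine layer creates the initial state. An affine layer or fold of $N$ is applied to each of the $k+1$ groups, with its bias multiplied by $g$ in the last $k$ groups.

For a mixing layer with parameter $M$, use the parameter $ee^\top\otimes M$ on the corresponding channels, where $e=\sqrt{1-\alpha}\,(1,g,\dots,g)$. Since $|e|=1$, the normalizing factor is unchanged. The mean of the states under $\mu_X^+$ is

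$$m^+=(1-\alpha)\Big(\bar z+g^2\sum_js_j\Big),$$

where $\bar z$ is the mean of the $z_i$. The mean of the stored vectors, contracted with $e$, is $m^+/\sqrt{1-\alpha}$. In row notation, the layer therefore adds $m^+(M-M^\top)$ to the first group and $g\,m^+(M-M^\top)$ to each other group before normalizing. This is the required update. Finally, keep the first group. ∎

### A.5 Proof of Theorem 5

Let $n=\lceil4K\ell\rceil^2$, and compare the inputs $e_1$ and $0$ in $[0,1]^n$. Let $\Delta$ be the difference of their hidden states, so $\|\Delta\|_F\le1$ throughout. Put $R=I-e_1e_1^\top$. The quantity $\|R\Delta\|_F$ starts at zero, and tokenwise 1-Lipschitz maps do not increase it.

A sequence filter of norm at most one has the form $\mathsf W(Z)=(I-J)ZA+JZA'$ with $\|A\|_2,\|A'\|_2\le1$. Write $\Delta=R\Delta+e_1v^\top$, where $|v|\le1$. Then

$$R\,\mathsf W(\Delta)=R\,\mathsf W(R\Delta)+RJe_1v^\top(A'-A).$$

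Since $|Je_1|=1/\sqrt n$, each filter increases $\|R\Delta\|_F$ by at most $2/\sqrt n$.

The two targets differ by $\mathbf 1/\sqrt n$, whose image under $R$ has Euclidean norm $\sqrt{1-1/n}$. If the root-mean-square error is at most $\varepsilon$ on both inputs, then

$$\sqrt{1-1/n}\le\frac{2K\ell}{\sqrt n}+2\varepsilon\sqrt n\le\frac12+10K\ell\,\varepsilon .$$

As $n\ge16$, the left side exceeds $0.96$. Hence $\varepsilon\ge1/(22K\ell)$. ∎

### A.6 Proof of Theorem 6

The couplings of the graph with itself are the matrices $Q/n$, with $Q$ a fractional automorphism.

Suppose the graph is compact. Then $Q=\sum_Pw_PP$ is a convex combination of automorphisms, and $d_{Q/n}(X,X')^2=\sum_Pw_P\|X-PX'\|^2$. So every equivariant 1-Lipschitz map has $\operatorname{Lip}_c\le1$, and Theorem 3 applies.

Suppose instead that some fractional automorphism $Q$ lies outside the convex hull of the automorphisms. There is a matrix $B$ with $\langle Q,B\rangle>\langle P,B\rangle$ for every automorphism $P$. Take $X=I_n$ and $X'=B^\top$, and let $\Omega$ be the set of their rows. Then

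$$d_{Q/n}(X,X')^2=\|X\|^2+\|X'\|^2-\tfrac2n\langle Q,B\rangle<\min_P\|X-PX'\|^2 .$$

The map $F(Z)=\big(\min_P\|Z-PX'\|\big)\mathbf 1$ is equivariant and 1-Lipschitz. It satisfies $d_{Q/n}(F(X),F(X'))=\min_P\|X-PX'\|$, so $\operatorname{Lip}_c(F)>1$. By Theorem 3, it is not a uniform limit of 1-certified networks. ∎

### A.7 Proof of Theorem 7

Let $B$ be the adjacency matrix of the path on $n$ vertices, modified by setting $B_{11}=B_{nn}=1$. Then $A=B\otimes(\mathbf 1_3\mathbf 1_3^\top-I_3)$ is the adjacency matrix of a simple 4-regular graph. Put $S=A/4$, and write $(x,y)=x^\top y/(3n)$.

Let $\omega_i=\pi(i-\frac12)/n$ and $v_k(i)=\cos(k\omega_i)$. For $0\le k<n$, we have $Bv_k=2\cos(\pi k/n)\,v_k$. For $k\ge1$, the signal $u_k=\sqrt2\,v_k\otimes\mathbf 1_3$ has norm one and is an eigenvector of $S$ with eigenvalue $\cos(\pi k/n)$. On the orthogonal complement of $\mathbb R^n\otimes\mathbf 1_3$, the eigenvalues of $S$ lie in $[-\frac12,\frac12]$.

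For $n\ge8$, the eigenvalues of $u_1$ and $u_{n-2}$ are therefore simple. Their spectral projectors $E_1$ and $E_{n-2}$ are polynomials in $S$.

We check that $\gamma=(|u_1|,u_{n-2})$ is nonzero, where the absolute value is entrywise. Use the symmetry $i\mapsto n+1-i$ and the identity

$$\sum_{i\le n/2}\cos(j\omega_i)=\frac{\sin(j\pi/2)}{2\sin(j\pi/(2n))}.$$

They give

$$\sum_i|v_1(i)|\,v_{n-2}(i)=\sum_{i\le n/2}\big[\cos((n-1)\omega_i)+\cos((n-3)\omega_i)\big]=\pm\frac12\Big(\frac1{\cos\frac{\pi}{2n}}-\frac1{\cos\frac{3\pi}{2n}}\Big)\ne0 .$$

Define

$$F(x)=\gamma^{-1}E_{n-2}\big(\sigma(E_1x)+\sigma(-E_1x)\big)=|(u_1,x)|\,u_{n-2}.$$

The first expression is a ReLU network with one hidden layer. The second shows that $F$ is 1-Lipschitz and that $F(u)=u_{n-2}$ for $u=u_1$.

The matrix $\Pi=S/(3n)$ is a coupling, and $d_\Pi(x,x)^2=2(x,(I-S)x)$. In particular, $d_\Pi(u,u)=2\sin(\pi/(2n))\le\pi/n$. If $\|N(u)-u_{n-2}\|\le\frac12$, then $(N(u),u_{n-2})\ge\frac12$. Since $I-S\succeq0$, this gives

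$$d_\Pi(N(u),N(u))^2\ge\tfrac12\big(1+\cos(2\pi/n)\big)\ge\tfrac12 .$$

Theorem 1 now yields $K\ge n/(\sqrt2\,\pi)\ge n/5$. ∎
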